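# PROPORTIONALITY IN MARKOV TEMPORAL ELECTIONS: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Markov temporal election, each collective decision influences which decisions can be made afterwards. The main theorem on these elections identifies the unique voter weights under which a welfare-optimal policy stays optimal at later states. It singles out Nash welfare and leads to a guarantee against coalitional deviations at every state. We give a simpler, self-contained proof of the theorem and of these consequences. One election, in which each alternative benefits a single voter, determines all the weights at once. One backward induction supplies the statewise optimality that was previously derived from occupancy measures and a decomposition of the optimality gap. No hypothesis is added. The uniqueness statement also extends to approval utilities and to states where some voters have no utility left.

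## 1 INTRODUCTION

When an electorate decides repeatedly, an early choice may open some later options and close others. Anonymous (2026), henceforth MTE, models this by a finite-horizon Markov decision process (MDP) with one utility function per voter. That paper shows that population shares cannot serve as proportional claims at every state, and it derives claims that vary with the state.

Its main result is MTE Theorem 4.1. Suppose a policy maximizes $\sum_i w_i\phi(U_i)$ and gives voter $i$ utility $u_i$ overall and $v_i$ from some state onward. The weights $w_i\phi'(u_i)/\phi'(v_i)$ keep the policy optimal from that state, and up to scale no other rule always does so. Two companion results show that only Nash welfare yields the proportional update $w_iv_i/u_i$ (MTE Corollary 4.1) and that the resulting shares admit no blocking coalition (MTE Theorem 5.1).

The published route to these conclusions passes through seven lemmas (B.1 and D.1–D.6). *How much of this apparatus do the conclusions need?*

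**Contributions.** We prove all three results in full, under their original numbers. No outside result is used beyond elementary analysis.

**One induction for statewise optimality (Section 3).** MTE builds the occupancy polytope, linearizes welfare on it, telescopes Bellman gaps, and then runs three further inductions (Lemmas B.1, D.5, D.2 and D.3). We vary the policy at one state at a time. Utilities are affine in such a variation, so one backward induction replaces these four lemmas.

**One election for uniqueness (Section 4).** MTE uses a separate election for each direction in a hyperplane. Each needs a small parameter and a calculus check that its policy maximizes welfare (Lemma D.6). An orthogonal-complement argument then combines the resulting equations. We use a single election, whose policy is optimal by the first half of the theorem, and read the weights off it.

**Stability of Nash optima (Section 5).** We obtain a positive Nash optimum directly in policy space and prove stability without case distinctions.

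The simplification lies in the first two items. The tangent argument for Theorem 4.1(i), the substitution in Corollary 4.1, and the summation in Theorem 5.1 were already short, and we retain them from MTE. We do not treat its separate results on fixed shares, hardness and certificates.

**Related work.** The tools we use are classical. Our contribution is the shorter route through them.

*Dynamically consistent reweighting.* The closest precedent for Theorem 4.1 is the smooth rule of Hanany & Klibanoff (2009) for updating ambiguity-averse preferences. It reweights priors by the same kind of ratio of derivatives, and they prove it unique among a class of reweighting rules. Their result concerns acts and priors and is an application of a general theory of updating. Our test election is a consumer's budget set, on which marginal utility per unit price is equalized (Mas-Colell et al., 1995). Testing a solution on a set bounded by its tangent hyperplane goes back to Nash (1950).

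*Nonlinear objectives in MDPs.* Concave objectives are usually analyzed on the occupancy polytope (Zahavy et al., 2021). Critch & Russell (2017) combine convexity with Bellman's principle to describe Pareto-optimal policies. Our induction is policy improvement (Bellman, 1957; Howard, 1960), and the derivative in it is a one-state, finite-horizon form of the policy gradient of Kumar et al. (2022). Similar local optimality conditions appear for games of imperfect recall (Piccione & Rubinstein, 1997; Tewolde et al., 2023).

*Nash welfare and the Core.* Summing the blocking inequalities against reciprocal utilities is the standard proof that Nash optima lie in the Core (Fain et al., 2018; Aziz et al., 2019). Blair & Larson (2026) apply that result at the initial state of an MDP. The statewise formulation is due to MTE.

## 2 MARKOV TEMPORAL ELECTIONS

An *election* has voters $N=\{1,\dots,n\}$ and finitely many states, divided into rounds $0,\dots,H+1$. The states of round $H+1$ are terminal. Every other state $z$ has a finite nonempty set of alternatives. Choosing $c$ at $z$ pays the vector $a(z,c)\in\mathbb R^n_{\ge0}$ and leads to a state $z'$ of the next round with probability $P(z'\mid z,c)$. Round $0$ consists of the initial state $z_0$, whose only alternative pays zero. In an *approval election*, all payoffs lie in $\{0,1\}^n$.

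A *policy* $\pi$ specifies a lottery $\pi(\cdot\mid z)$ at each nonterminal state. Let $V^\pi(z)\in\mathbb R^n_{\ge0}$ be the expected total payoff from $z$ onward, and let $U(\pi)=V^\pi(z_0)$. The *continuation set* at $z$ is the set of all vectors $V^\sigma(z)$. A state is *reached* if $\pi$ visits it with positive probability.

**Welfare objectives.** Fix $w\in\mathbb R^n_{>0}$ and a strictly increasing, concave, continuously differentiable $\phi:(0,\infty)\to\mathbb R$. Put $\phi(0)=\lim_{t\downarrow0}\phi(t)$, which may be $-\infty$, and let

$$F(\pi)=\sum_i w_i\,\phi(U_i(\pi)).$$

Nash welfare is the case $\phi=\log$. Concavity gives

$$\phi(t)\le\phi(s)+\phi'(s)(t-s)\qquad(s>0,\ t\ge0),\tag{1}$$

where the case $t=0$ follows by taking a limit. Setting $t=s+1$ shows that $\phi'(s)>0$.

**Tightness.** For $\lambda\in\mathbb R^n_{>0}$, a policy $\pi$ is *$\lambda$-tight at $z$* if

$$\lambda\cdot V^\sigma(z)\le\lambda\cdot V^\pi(z)\qquad\text{for every policy }\sigma.$$

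It is *$\lambda$-tight* if this holds at every state, reached or not.

## 3 WHY OCCUPANCY MEASURES ARE UNNECESSARY

The theorems below concern tight policies. To apply them to an arbitrary welfare optimum, we need to know that tightness can always be arranged.

**Lemma 3.1.** *Let $\pi$ maximize $F$, with $u=U(\pi)\in\mathbb R^n_{>0}$, and put $\lambda_i=w_i\phi'(u_i)$. Then $\pi$ can be made $\lambda$-tight by changing it only at unreached states. This leaves $U(\pi)$ unchanged.*

*Proof sketch.* Work backward through the states, and at each one find the alternative with the largest $\lambda$-weighted value. If the state is unreached, switch to that alternative at no cost. If it is reached, the current lottery is already as good, since otherwise a small shift toward that alternative would increase $F$. Appendix A contains the complete argument.

## 4 STATE-DEPENDENT PROPORTIONALITY

We now determine which weights keep an optimal policy optimal at a later state.

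**Dynamic consistency.** For $u\in\mathbb R^n_{>0}$ and $v\in\mathbb R^n_{\ge0}$, define

$$\lambda_i=w_i\phi'(u_i),\qquad A=\{i:v_i>0\},\qquad b_i=\frac{\lambda_i}{\phi'(v_i)}\quad(i\in A).\tag{2}$$

When $V^\pi(z)=v$, we say that positive weights $\beta=(\beta_i)_{i\in A}$ *support $\pi$ at $z$* if $\sigma=\pi$ maximizes

$$\sum_{i\in A}\beta_i\,\phi(V_i^\sigma(z))$$

over all policies $\sigma$. The value $-\infty$ is allowed.

A *continuation-weight rule* chooses $\beta$ as a function of $(w,u,v)$. It is *dynamically consistent* at this triple if, in every election, $\beta$ supports every $\lambda$-tight maximizer $\pi$ of $F$ with $U(\pi)=u$ at every state with $V^\pi(z)=v$.

**Theorem 4.1.** *Fix $u\in\mathbb R^n_{>0}$ and $v\in\mathbb R^n_{\ge0}$, and define $\lambda$, $A$ and $b$ by (2).*

*(i) If $\pi$ is $\lambda$-tight and $V^\pi(z)=v$, then $b$ supports $\pi$ at $z$.*

*(ii) If $v\ne0$, there are an election, a $\lambda$-tight maximizer $\pi$ of $F$ with $U(\pi)=u$, and a reached state $z$ with $V^\pi(z)=v$, such that only positive multiples of $b$ support $\pi$ at $z$. The continuation set at $z$ is convex, and the election can be taken to be an approval election.*

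*Consequently, a rule is dynamically consistent at $(w,u,v)$ if and only if its weights there are a positive multiple of $b$.*

*Proof sketch.* Part (i) is a weighted sum of the inequalities (1). For part (ii), let the alternatives at $z$ be the vertices of a simplex on which $\lambda\cdot x=\lambda\cdot v$. Every policy is then tight, so part (i) at $z_0$ shows that the policy with utility $u$ maximizes $F$. This policy uses every alternative at $z$. Supporting weights must therefore give them all the same marginal value, which says that $\beta_i/b_i$ is constant. Appendix B.1 gives the details.

This statement contains MTE Theorem 4.1, including its treatment of zero utilities in part (i) and the absence of any relation between $u$ and $v$ in part (ii). MTE proves uniqueness for strictly positive $v$ using cardinal utilities. Neither restriction is needed here.

**Proportional updates.** The theorem also identifies the objective whose weights scale with the ratio of remaining to overall utility.

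**Corollary 4.1.** *Let $n\ge2$. Suppose that $b$ is proportional to $(w_iv_i/u_i)_{i\in A}$ at every state, for every election and every $\lambda$-tight maximizer of $F$ with positive utilities. Then $\phi(t)=k\log t+e$ for constants $k>0$ and $e$. Conversely, every such $\phi$ gives $b_i=w_iv_i/u_i$.*

The proof is in Appendix B.2.

## 5 CONTINUATION STABILITY

Tightness also protects a policy against coalitions. Fix any $\lambda\in\mathbb R^n_{>0}$ and a policy $\pi$. The *continuation share* of $S\subseteq N$ at $z$ is

$$\alpha_z(S)=\frac{\sum_{i\in S}\lambda_iV_i^\pi(z)}{\lambda\cdot V^\pi(z)},$$

with $0/0$ read as $0$. A nonempty coalition $S$ *blocks at $z$* if some policy $\sigma$ satisfies $\alpha_z(S)V_i^\sigma(z)\ge V_i^\pi(z)$ for all $i\in S$, at least once strictly.

**Theorem 5.1.** *If $\pi$ is $\lambda$-tight, then no coalition blocks at any state.*

A policy $\pi$ lies in the *fractional Core* if no nonempty $S$ and policy $\sigma$ satisfy $\frac{|S|}{n}U_i(\sigma)>U_i(\pi)$ for all $i\in S$. Lemma 3.1 and Theorem 5.1 together give the guarantee for Nash welfare.

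**Corollary 5.1.** *Let $\phi=\log$, and suppose that each voter has positive utility under some policy. Then $F$ has a maximizer. Every maximizer $\pi$ has positive utilities and can be changed at unreached states so that no coalition blocks at any state, with shares defined by $\lambda_i=w_i/U_i(\pi)$. If the $w_i$ are equal, every maximizer lies in the fractional Core.*

Both results are proved in Appendix C.

## 6 CONCLUSION AND FUTURE WORK

The characterization of continuation weights needs only the tangent inequality and one test election. Applying it to arbitrary welfare optima takes one backward induction. In particular, we never need to prove that the attainable utilities of a general election form a convex set. The induction does use that no state is visited twice, so an equally direct treatment of discounted elections with recurring states would be a natural next step.

## A OMITTED PROOFS FOR SECTION 3

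*Proof of Lemma 3.1.* Every policy is tight at terminal states. We process the other states one at a time, latest round first, making $\pi$ tight at each without altering its distribution over trajectories. Thus $\pi$ remains a maximizer with utility $u$. A change at the current state does not affect the value of any state already processed, so those states stay tight.

At the current state $z$, put

$$Q(c)=a(z,c)+\sum_{z'}P(z'\mid z,c)\,V^\pi(z'),$$

and choose $c^*$ to maximize $\lambda\cdot Q(c)$. Since $\pi$ is tight throughout the next round, every policy $\sigma$ satisfies

$$\lambda\cdot V^\sigma(z)\le\sum_c\sigma(c\mid z)\,\lambda\cdot Q(c)\le\lambda\cdot Q(c^*).$$

It therefore suffices to ensure that $\lambda\cdot Q(c^*)\le\lambda\cdot V^\pi(z)$. Let $p$ be the probability that $\pi$ visits $z$.

If $p=0$, make $\pi$ choose $c^*$ at $z$. The distribution over trajectories is unchanged, and now $V^\pi(z)=Q(c^*)$.

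If $p>0$, leave $\pi$ unchanged. For $t\in[0,1]$, let $\pi_t$ choose $c^*$ at $z$ with probability $t$ and otherwise follow $\pi$. A trajectory visits $z$ at most once, and the two policies agree elsewhere, so

$$U(\pi_t)=u+tp\,\bigl(Q(c^*)-V^\pi(z)\bigr).$$

Because $u$ is positive, $F(\pi_t)$ has a right derivative at $t=0$, equal to $p\,\lambda\cdot(Q(c^*)-V^\pi(z))$. Since $\pi$ maximizes $F$, this derivative is at most zero, as required. ∎

## B OMITTED PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.1

*Part (i).* Take any policy $\sigma$ and put $x=V^\sigma(z)$. Then

$$\sum_{i\in A}b_i\bigl(\phi(x_i)-\phi(v_i)\bigr)\le\sum_{i\in A}\lambda_i(x_i-v_i)\le\lambda\cdot(x-v)\le0.$$

The first inequality is (1). The second holds because $x_i\ge0=v_i$ outside $A$, and the third is tightness. Each $\phi(v_i)$ with $i\in A$ is finite, so the left side is well defined even if some $\phi(x_i)=-\infty$.

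*Part (ii).* Put $B=\lambda\cdot v>0$, and choose $q\in(0,1)$ with $qv\le u$ coordinatewise. The election has one decision round, with two states:

- State $z$ occurs with probability $q$. For each $i\in A$ it has an alternative paying $B/\lambda_i$ to voter $i$ and nothing to anyone else.
- State $z'$ occurs with probability $1-q$. Its only alternative pays $(u-qv)/(1-q)$.

A policy is just a lottery $p$ on $A$, and the continuation set at $z$ is a simplex. All alternatives at $z$ have $\lambda$-weighted payoff $B$, so every policy is $\lambda$-tight.

Let $\pi$ be the lottery $p_i^*=\lambda_iv_i/B$. Then $V^\pi(z)=v$ and $U(\pi)=u$. Apply part (i) at $z_0$, where the continuation utility is $u$ and the weights in (2) reduce to $w$. It says that $\pi$ maximizes $F$.

Now suppose that $\beta$ supports $\pi$ at $z$. Then $p^*$ maximizes

$$g(p)=\sum_{i\in A}\beta_i\,\phi(p_iB/\lambda_i)$$

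over lotteries. Every $p_i^*$ is positive, so probability can be shifted in either direction between any two alternatives. Hence the partial derivatives

$$\frac{\partial g}{\partial p_i}(p^*)=\frac{B\,\beta_i\,\phi'(v_i)}{\lambda_i}=B\,\frac{\beta_i}{b_i}\qquad(i\in A)$$

are all equal, and $\beta$ is a positive multiple of $b$. This completes the proof of the statement in MTE.

*Approval utilities.* For this addition we simulate payoffs by chance, in the spirit of MTE Appendix F.1. Let the integer $L$ bound all payoff coordinates above. Replace each round-1 payoff vector $x$ by zero, followed by the draw of a set $T\subseteq N$ that contains each voter $i$ independently with probability $x_i/L$. Then run $L$ further rounds, each with one alternative approved exactly by $T$. Every policy keeps its values at $z_0$, $z$ and $z'$. Tightness at the new states is automatic, because no choices remain. ∎

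### B.2 Proof of Corollary 4.1

Fix $t>0$. By Theorem 4.1(ii), the profiles $u=(1,\dots,1)$ and $v=(t,1,\dots,1)$ occur for a tight maximizer. The ratio of $b_i$ to $w_iv_i/u_i$ is $\phi'(1)/(t\phi'(t))$ for voter 1 and is $1$ for voter 2. Proportionality forces $\phi'(t)=\phi'(1)/t$. Since $t$ was arbitrary, $\phi(t)=\phi'(1)\log t+\phi(1)$.

Conversely, substituting $\phi'(t)=k/t$ into (2) gives $b_i=w_iv_i/u_i$. ∎

## C OMITTED PROOFS FOR SECTION 5

### C.1 Proof of Theorem 5.1

Suppose that $S$ blocks at $z$ using $\sigma$. Write $v=V^\pi(z)$, $x=V^\sigma(z)$ and $\alpha=\alpha_z(S)$. Sum the blocking inequalities with weights $\lambda_i$, and then use $x\ge0$ and tightness:

$$\sum_{i\in S}\lambda_iv_i<\alpha\sum_{i\in S}\lambda_ix_i\le\alpha\,\lambda\cdot x\le\alpha\,\lambda\cdot v=\sum_{i\in S}\lambda_iv_i.$$

The last equality also holds when $\lambda\cdot v=0$, since both sides then vanish. This is a contradiction. ∎

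### C.2 Proof of Corollary 5.1

The policies form a compact product of simplices, and each $U_i$ is a polynomial in the lottery probabilities. Hence the continuous function $e^F=\prod_iU_i^{w_i}$ attains its maximum.

A trajectory that has positive probability under some policy also has positive probability under the policy that chooses uniformly at every state. Payoffs are nonnegative, so the uniform policy gives every voter positive utility. The maximum of the product is therefore positive, and every maximizer $\pi$ has positive utilities.

Lemma 3.1 makes $\pi$ tight for $\lambda_i=w_i/U_i(\pi)$ without changing $U(\pi)$. Theorem 5.1 then excludes blocking at every state. If the $w_i$ are equal, then $\alpha_{z_0}(S)=|S|/n$, so the absence of blocking at $z_0$ places $\pi$ in the fractional Core. ∎
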